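# Safe Fine-Tuning of Personalization in Federated Learning with Adversarial Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

In personalized federated learning (FL), a client blends its own estimate with an aggregate of its peers' estimates. Allouah et al. (2024) analyzed how much weight the aggregate deserves when $f$ out of $n$ clients are adversarial. Their weight is tuned in retrospect, and the best such weight is never worse than local learning. We ask where a client that tunes from data can benefit from collaboration while keeping this guarantee *exactly*, under every heterogeneity and every attack. For Gaussian mean estimation in dimension $d\ge3$ with a small fraction of adversaries, we characterize the parameter sets on which this is possible. Let $\rho\asymp\min\{\sqrt{f/n},\sqrt d\,f/n\}$. Up to a universal factor in the base, the condition is that a neighborhood of the set satisfies a Hardy inequality with constant $\rho^d$. In particular, the largest such ball has radius $\rho^{-d/2}e^{\pm O(d)}$, compared with $O(\sqrt d)$ without peers and infinity without adversaries. The necessary condition holds for all estimators. The sufficient condition is attained by an interpolated estimator with a small local correction.

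## 1 Introduction

Federated learning allows clients with little data to learn from one another. A client that considers joining a federation may ask for a simple assurance: whoever the other participants are, it will not do worse than it would alone.

**Personalization.** The first threat to this assurance is heterogeneity. A standard remedy is to interpolate between the local problem and the collective one (Mansour et al., 2020). In mean estimation, a client with sample mean $X_1$ outputs
$$(1-\lambda)X_1+\lambda F, \tag{1}$$
where $F$ aggregates the messages it receives and $\lambda\in[0,1]$ is the collaboration level.

**Robustness.** The second threat comes from adversarial, or Byzantine, clients. Allouah et al. (2024) bound the error of (1) for a robust aggregation $F$ and minimize the bound over $\lambda$. The minimizer depends on the unknown means. If $\lambda$ is instead computed from the messages, the adversaries influence it too, and they can make the client collaborate more on the samples where collaboration hurts. We study how much of the benefit of fine-tuning survives when the assurance must hold exactly.

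### 1.1 Problem Setting

Each correct client $j$ holds $m$ independent samples from $\mathcal N(\mu_j,\frac{\sigma^2}{d}I_d)$, with $\sigma$ known. We rescale so that the sample means are independent vectors $X_j\sim\mathcal N(\mu_j,I_d)$. Client 1 is correct, and we write $Z=X_1-\mu_1$. Local learning has error $\mathbb E\|Z\|^2=d$.

Client 1 receives a vector from each of its $N=n-1$ peers. Correct peers send $X_j$. At most $f$ peers are adversarial, where $1\le f\le N$. Their messages may be randomized and may depend on the means and on all correct clients' data. An *estimator* $\widehat\mu$ is any measurable function of $X_1$ and the messages.

**Definition 1.** An estimator is *safe* if $\mathbb E\|\widehat\mu-\mu_1\|^2\le d$ for all means in $\mathbb R^d$ and all attacks. It has *gain $g$ on* a nonempty closed set $\Theta\subseteq\mathbb R^d$ if its error is at most $(1-g)d$ whenever all clients are correct and share a mean in $\Theta$.

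The set $\Theta$ is only a guess, since safety must also hold when the means lie outside it. Put
$$\alpha=\frac fN,\qquad \rho=\min\{\sqrt\alpha,\ \alpha\sqrt d\},\qquad R=\frac{\sqrt d}{\rho},\qquad \Theta_R=\{x:\operatorname{dist}(x,\Theta)\le R\}.$$

**Definition 2.** The *Hardy constant* $\mathsf H(\Theta_R)$ is the largest $h\ge0$ such that
$$\int_{\mathbb R^d}\|\nabla\phi\|^2\ge h\int_{\Theta_R}\phi^2\qquad\text{for all }\phi\in C_c^\infty(\mathbb R^d).$$

Throughout, $c$ and $C$ denote positive universal constants that may change from line to line.

### 1.2 Contributions

For $d\ge3$ and small $\alpha$, we show that a safe estimator with gain $1/4$ on $\Theta$

- exists if $\mathsf H(\Theta_R)\ge(C\rho)^d$ (Theorem 1);
- does not exist if $\mathsf H(\Theta_R)<(c\rho)^d$ (Theorem 2).

Both statements are uniform in $n$, $f$ and $d$, and they require no structure or symmetry of $\Theta$ or of the estimator. In the first case, our estimator also adapts to unknown heterogeneity, with a bound of the form obtained by tuning in retrospect.

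Exact safety is therefore compatible with substantial collaboration on very large sets. For example, it suffices that *some three* coordinates of the mean be at most $(c/\rho)^{d/2}$ in absolute value. In contrast, no safe estimator has a positive gain on the set where two given coordinates vanish.

### 1.3 Paper Outline

Section 2 treats adversaries that cannot see the client's data. Section 3 presents the algorithm and the characterization. Related work is in Appendix A, cited tools are in Appendix B, and proofs are in Appendix C.

## 2 Warm-up: Mean Estimation with Blind Adversaries

When the messages are independent of $X_1$, the answer is classical.

**Proposition 1** (James and Stein, 1961; see Lehmann and Casella, 1998, Chapter 5). *Let $d\ge3$ and let $F$ be independent of $X_1$. With $\lambda=\min\{1,(d-2)/\|X_1-F\|^2\}$, the error of (1) is at most $\min\{d,\ 2+\mathbb E\|F-\mu_1\|^2\}$.*

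**Interpretation.** Against blind adversaries, safety places no restriction on $\Theta$. The following heuristic explains why independence matters. At a large distance $r=\|X_1-F\|$, the correction to $X_1$ has length about $d/r$. Its effect on the loss fluctuates at this order, while its mean benefit is only about $d^2/r^2$. An adversary that can switch the correction on or off after seeing $X_1$ keeps the harmful fluctuations.

Independence is lost as soon as the client publishes its estimate, or an iterate computed from it, before the others answer.

## 3 Mean Estimation with Omniscient Adversaries

We first build a collaboration level that an attack can exploit only slightly, and only near $\Theta$. We then pay for this loss with a local correction. Finally, we show that every safe estimator faces the same constraint.

### 3.1 Algorithm & Estimation Error

Let $L\ge16$ and $A\ge1$ be large universal constants and let $\alpha_0$ be a small one, chosen in this order in the proofs. In this subsection, $d\ge3$ and $\alpha\le\alpha_0$. Set
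$$S=\sqrt{d/\alpha},\qquad Q=R/A,\qquad r_-=\sqrt d/L,\qquad r_+=L\sqrt d,\qquad r_1^2=1.1(d-2).$$
For $r>0$, define
$$\nu(r)=\min\Big\{1,\max\Big\{\frac{r_+}r,\frac rQ\Big\}^{1/3}\Big\},\qquad \chi(r)=\min\{1,(2-r/Q)_+\},$$
$$w(r)=\exp\Big(-(d-2)\int_0^r\frac{1-\nu(x)}x\,dx\Big),\qquad \Lambda(r)=\frac{d-2}{20}\int_{r_-}^r\frac{\nu(x)}x\,dx.$$
By Fact B1 in Appendix B, there is a continuous $\psi_0>0$ with $-\Delta\psi_0=\mathsf H(\Theta_R)\mathbf 1_{\Theta_R}\psi_0$. Let $\psi=\varphi*\psi_0$, where $\varphi$ is the density of $\mathcal N(0,I_d/(2\rho^2))$.

> **Algorithm 1: Safe interpolation for client 1**
>
> **Input:** $X_1$ and messages $x_2,\dots,x_n$.
>
> 1. Let $F$ be the least-norm minimizer of the Huber loss $\Phi(z)=\frac1N\sum_{j\ge2}\int_0^{\|x_j-z\|}\min\{u,5S\}\,du$.
> 2. Let $q$ be the smallest fraction of messages left outside a closed ball of radius $S$.
> 3. Compute the penalty $p=\Lambda(2Q)\big[(10q-1)_++(\operatorname{dist}(F,\Theta)/Q-1)_+\big]$.
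> 4. With $r=\|X_1-F\|$, set $\lambda=\min\{1,r_1^2/r^2\}\,w(r)\,\chi(r)\,\big(e^{-p}-e^{-\Lambda(r)}\big)_+$, or $\lambda=0$ if $r=0$.
> 5. Output $\widehat\mu=(1-\lambda)X_1+\lambda F+\frac2{11}\nabla\log\psi(X_1)$.

**On the design of the algorithm.** The first factor of $\lambda$ is a James–Stein weight. The factor $w$ makes $\lambda$ decay almost like $r^{-d}$, so that it is tiny when $\chi$ cuts it off. The penalty withdraws collaboration gradually as the messages disperse or leave $\Theta$, which prevents $f$ clients from switching it abruptly.

Write $\widehat\mu=X_1+v_{\rm col}+v_{\rm loc}$, where $v_{\rm col}=\lambda(F-X_1)$. Let $\delta=\operatorname{dist}(\mu_1,\Theta)$.

**Lemma 1.** *For all means and all attacks,*
$$\mathbb E\big[2\langle Z,v_{\rm col}\rangle+1.1\|v_{\rm col}\|^2\big]\le(C\rho)^d\,e^{-6\rho^2\delta^2}.$$

**Lemma 2.** *We have $\|v_{\rm loc}\|^2\le\alpha d$ and*
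$$\mathbb E\big[2\langle Z,v_{\rm loc}\rangle+11\|v_{\rm loc}\|^2\big]\le-\mathsf H(\Theta_R)\,e^{-9d}\,e^{-6\rho^2\delta^2}.$$

Let $\overline\mu$ be the average of the correct clients' means, and let $D$ be their largest distance to $\overline\mu$.

**Theorem 1.** *There is a universal $C_0$ such that, if $d\ge3$, $\alpha\le\alpha_0$ and $\mathsf H(\Theta_R)\ge(C_0\rho)^d$, then Algorithm 1 is safe. Moreover, if $\mu_1\in\Theta$, then under every attack*
$$\mathbb E\|\widehat\mu-\mu_1\|^2\le\min\Big\{d,\ C\big(\alpha d+\|\mu_1-\overline\mu\|^2+\alpha D^2+de^{-cd}\big)\Big\}. \tag{2}$$
*If in addition $D=0$, the error is at most $3d/4$.*

**Interpretation.** For an aggregation with robustness coefficient of order $\alpha$, the best $\lambda$ in Proposition 1 of Allouah et al. (2024) gives a bound of order $\min\{d,\ \alpha d+\|\mu_1-\overline\mu\|^2+\alpha D_2^2\}$. Here $D_2$ is the root-mean-square version of $D$. Algorithm 1 attains this form without knowing the heterogeneity, and with constant exactly one in the first term. In exchange, $D$ replaces $D_2$ and the remainder $de^{-cd}$ appears.

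### 3.2 Lower Bound & Effect of Collaboration

Fix any safe estimator and write $v=\widehat\mu-X_1$. Let $G(a,t)$ be the value of $-2\mathbb E\langle Z,v\rangle$ when all peers are correct with mean $a$ and $\mu_1=a+t$. This quantity is at least the improvement over local learning, so $G\ge0$. Put $\theta=d/R$, and let $\pi$ be the probability density proportional to $e^{-\theta\|t\|}$.

The next lemma shows that a gain under exact homogeneity must spread to nearby heterogeneous instances.

**Lemma 3.** *If the estimator has gain $g>0$ on $\Theta$, then $\int G(a,t)\pi(t)\,dt\ge g^2(c\rho)^d$ for every $a\in\Theta$.*

Adversaries, however, limit the average of $G$.

**Lemma 4.** *Let $\phi\in C_c^\infty(\mathbb R^d)$ satisfy $\int\phi^2=1$, and let $M\sim\phi^2$ and $T\sim\pi$ be independent. For every measurable $\Pi:\mathbb R^d\to\mathbb R^d$,*
$$\mathbb E\,G\big(\Pi(M),\,M+T-\Pi(M)\big)\le16e^{30d}\int\|\nabla\phi\|^2.$$

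**Theorem 2.** *Let $d\ge1$ and $1\le f\le n-1$. If a safe estimator has gain $g>0$ on $\Theta$, then $\mathsf H(\Theta_R)\ge g^2(c\rho)^d$.*

The attacks in the proof do not need to know any true mean. They use $X_1$, the other messages, the attackers' own data, and one independent copy of $X_1$.

**Tightness of the bound.** For $g=1/4$, the thresholds in Theorems 1 and 2 differ only by a universal factor in the base. We now specialize them.

**Corollary 1.** *Let $d\ge3$ and let $\alpha$ be below a small universal constant.*

1. *The conclusions of Theorem 1 hold for the set of vectors with at least three coordinates of absolute value at most $(c/\rho)^{d/2}$.*
2. *The supremum $B^*$ of the radii of balls on which a safe estimator has gain $1/4$ satisfies*
$$(c/\rho)^{d/2}\le B^*\le(C/\rho)^{d/2}.$$
*For estimators that ignore the peers, this supremum is at most $7\sqrt d$.*
3. *The conclusions of Theorem 1 hold for every subspace of codimension at least three. On a subspace of codimension at most two, no safe estimator has a positive gain.*

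**Interpretation.** In fixed dimension, $B^*$ is of order $(n/f)^{d/2}$. Once $d$ exceeds $n/f$, the exponent halves and $B^*=(n/f)^{d/4}e^{\pm O(d)}$. A client therefore needs some guess about the location of its parameter in order to collaborate safely, but the guess can be exponentially imprecise.

## 4 Conclusion & Future Work

We characterized the parameter sets on which a client can benefit from collaboration while never losing to local learning. Our analysis is theoretical and is restricted to isotropic Gaussian noise of known variance. The constants, including $\alpha_0$, are not optimized and are far from practical. It remains open to close the $e^{O(d)}$ gap between the two thresholds, to extend Theorem 1 to all $f<n/2$, and to find an analogous criterion for classification.

## A Related Work

**Personalization with adversaries.** Our model and the interpolation (1) follow Allouah et al. (2024). Duan and Wang (2023) and Tian et al. (2026) adapt to heterogeneity when some tasks are contaminated. Their contamination terms are smaller than the one in (2). However, their guarantees hold up to constant or logarithmic factors, so they do not give safety. Managoli et al. (2025) study personalization with corrupted clients under a mixture model. Raynal and Troncoso (2024) exhibit a conflict between learning and robustness for two families of aggregation rules.

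**Shrinkage estimation.** The idea of doing well at favored parameters under a worst-case constraint goes back to Hodges and Lehmann (1952). Green and Strawderman (1991) and Wang and Lin (2026) obtain protection against biased but non-adversarial sources. Perlman and Chaudhuri (2012) show that James–Stein shrinkage can fail when its target depends on the data.

**Techniques.** The local correction uses the superharmonic construction of Stein (1981), which George (1986) applied to multiple targets. The link between risk improvement and Dirichlet energy is due to Brown (1971); see also Bickel (1981). Zhao et al. (2024) study Huber aggregation in FL. Our penalty is inspired by the stability tests of Dwork and Lei (2009), and Lemma 4 uses a hybrid argument of the kind familiar from cryptography and group privacy.

## B Definitions and Tools

**Fact B1** (Allegretto–Piepenbrink; Simon, 1982, Sections C.1 and C.8). If $V$ is bounded and $\int\|\nabla\phi\|^2\ge\int V\phi^2$ for all $\phi\in C_c^\infty(\mathbb R^d)$, then $-\Delta u=Vu$ has a positive continuous distributional solution.

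**Fact B2** (two-constants theorem; Ransford, 1995, Chapter 4). Let $\Psi$ be holomorphic near the closed unit disc. If $|\Psi|\le M_1$ on the disc and $|\Psi|\le M_2$ on $[1/6,1]$, then $|\Psi(0)|^2\le M_1M_2$. This uses that the slit $[1/6,1]$ has harmonic measure $\frac2\pi\arcsin\frac57>\frac12$ from the origin.

**Fact B3** (Hardy's inequality). For any set $I$ of three coordinates and any $\phi\in C_c^\infty(\mathbb R^d)$, we have $\int\|\nabla\phi\|^2\ge\frac14\int\phi^2/\|x_I\|^2$.

## C Proofs

The constant $L$ is fixed in Section C.4 by a condition involving neither $A$ nor $\alpha_0$. The constant $A$ is fixed in Section C.2 and depends only on $L$. Then $\alpha_0$ is taken small enough. We write $C_L$ for constants depending only on $L$.

### C.1 Preliminaries

We may assume $\alpha\le1/384$, $Q\ge2r_+$, and $s:=15\sqrt{\alpha d}\le r_-/4$. Note that $\rho\ge\alpha$. The function $\nu$ equals $1$ outside $(r_+,Q)$, and
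$$\nu\ge(r_+/Q)^{1/6}\ge\alpha^{1/6},\qquad\Big|\frac{d\log\nu}{d\log r}\Big|\le\frac13,\qquad\int_{r_+}^Q\frac{\nu(x)}x\,dx\le6. \tag{3}$$
Hence $\Lambda(2Q)\le C_Ld$ and $w(Q/2)\le(2e^6r_+/Q)^{d-2}$. Since $w$ is nonincreasing,
$$\epsilon:=\sup_{r\ge Q/2}r_1^2w(r)/r^2\le(C\rho)^d. \tag{4}$$

We also have $w\le\frac32\nu$. This is clear where $\nu\ge2/3$. On an interval where $\nu<2/3$, the derivative of $\log w$ in $\log r$ is at most $-1/3$, so $w/\nu$ is nonincreasing there.

By construction, $0\le\lambda\le1$ and $\|v_{\rm col}\|\le r_1\le2\sqrt d$. Furthermore,
$$\lambda>0\ \Longrightarrow\ r_-<\|X_1-F\|<2Q,\quad q<1/5,\quad\operatorname{dist}(F,\Theta)<2Q. \tag{5}$$

**The Huber center.** Suppose that at least $2/3$ of the messages lie in a ball $\mathbb B(a,S)$. Then the convex function $\Phi$ is $\frac23$-strongly convex on $\mathbb B(a,4S)$, and $\|\nabla\Phi(a)\|\le\frac73S<\frac23\cdot4S$. Its minimizer is therefore unique and lies in $\mathbb B(a,4S)$, and
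$$\|F-z\|\le\tfrac32\|\nabla\Phi(z)\|\qquad\text{for all }z\in\mathbb B(a,4S). \tag{6}$$

### C.2 Proof of Lemma 1

Let $\ell=2\langle Z,v_{\rm col}\rangle+1.1\|v_{\rm col}\|^2$. We first prove $\mathbb E\ell\le(C\rho)^d$, and then obtain the decay in $\delta$.

**Removing the attack.** Condition on the correct peers' messages. Let $F_0,q_0,p_0$ be the values computed when all adversaries send $0$. These are now deterministic, and $Z$ is still standard Gaussian.

Every attack satisfies $|q-q_0|\le\alpha$. If $q_0>1/4$, then $\ell=0$ by (5). Otherwise, (6) applies to both lists of messages with the same ball. Since $\|\nabla\Phi(F_0)\|\le10\alpha S$,
$$\|F-F_0\|\le s,\qquad|p-p_0|\le\Lambda(2Q)(10\alpha+s/Q).$$

Write $X_1-F_0=re$ with $\|e\|=1$. Put $r'=\|X_1-F\|$ and $t=\langle\mu_1-F_0,e\rangle$. Then $|r'-r|\le s$ and $\langle Z,e\rangle=r-t$. Given $e$, the density of $r$ is proportional to $r^{d-1}e^{-(r-t)^2/2}$.

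**Bounding the loss pointwise.** If $\lambda>0$, then $r\ge r_-/2$, so $s/r\le30L\sqrt\alpha$. Using $\lambda r'^2\le\frac32r_1^2\nu(r')$,
$$\ell\le\lambda\big[1.815(d-2)\nu(r')+2s\|Z\|-2r(r-t)\big].$$
Let $\tau(r)=\frac{19}{20}(d-2)\nu(r)/r$. When $\|Z\|\le\sqrt d\,\alpha^{-1/6}$, we have $2s\|Z\|\le30d\alpha^{1/3}$. By (3), the first two terms in the bracket then sum to at most $2r\tau(r)$, provided $\alpha_0$ is small. Thus
$$\ell\le2\lambda r\,(\tau(r)-r+t)+2s\|Z\|\mathbf 1\{\|Z\|>\sqrt d\,\alpha^{-1/6}\}. \tag{7}$$
The last term has expectation at most $2s\,\alpha^dd^{-3d}\,\mathbb E\|Z\|^{6d+1}\le(C\rho)^d$.

Factor $\lambda=\chi(r')\lambda^\circ$, where
$$\lambda^\circ=U(r')\big(e^{\Lambda(r')-p}-1\big)_+,\qquad U(r)=\min\{1,r_1^2/r^2\}\,w(r)e^{-\Lambda(r)}.$$
The values $\chi(r')$ and $\chi(r)$ differ by at most $s/Q$, and only when $r,r'\in[Q/2,3Q]$. There $\lambda^\circ\le\epsilon$. Replacing $\chi(r')$ by $\chi(r)$ in (7) therefore costs at most $2\epsilon(d+3\sqrt d\|Z\|)$, whose expectation is at most $(C\rho)^d$.

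If $r<r_-/2$, then $\lambda^\circ=0$. For $r\ge r_-/2$, define
$$\beta(r)=\Lambda(2Q)(10\alpha+s/Q)+\frac{3ds}r,\qquad j_\pm(r)=\big(e^{\Lambda(r)-p_0\pm\beta(r)}-1\big)_+.$$
As functions of $\log r$, $\log U$ is $d$-Lipschitz and $\Lambda$ is $\frac d{20}$-Lipschitz. Also $|\log(r'/r)|\le2s/r$. The inequality $e^b(e^x-1)_+\le(e^{x+b}-1)_+$ holds for $b\ge0$ and is reversed for $b\le0$. Together these give
$$U(r)j_-(r)\le\lambda^\circ\le U(r)j_+(r).$$
Both $j_-$ and $j_+$ are nondecreasing. For $j_+$, this follows from $\nu\ge\alpha^{1/6}\ge180s/r$.

**Reducing to one dimension.** Fix $e$, and set
$$W(r)=r^{d-2}w(r)e^{-\Lambda(r)}e^{-(r-t)^2/2},\qquad\omega(r)=\min\{r^2,r_1^2\}.$$
Then $(\log W)'=\tau(r)-r+t$. Let $j=j_+$ where $W'>0$ and $j=j_-$ elsewhere. Define $I_x=\int_{r_-/2}^x\omega jW'\,dr$. Since $\chi(r)=\frac1Q\int_Q^{2Q}\mathbf 1\{r\le x\}\,dx$,
$$\mathbb E\big[2\chi(r)\lambda^\circ r(\tau(r)-r+t)\,\big|\,e\big]\le\frac{\frac2Q\int_Q^{2Q}I_x\,dx}{\int_0^\infty x^{d-1}e^{-(x-t)^2/2}\,dx}. \tag{8}$$
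We will show that
$$I_x\le r_1^2\,j_+(4Q)\,W(x)\qquad\text{for }x\in[Q,2Q]. \tag{9}$$
For such $x$, we have $j_+(4Q)e^{-\Lambda(x)}\le e^{\Lambda(4Q)-\Lambda(Q)+\beta(4Q)}\le e^{Cd}$. So (9) gives $I_x\le e^{Cd}\epsilon\,x^de^{-(x-t)^2/2}$. By (4), the right side of (8) is then at most $(C\rho)^d$, as required.

**Proving (9).** By (3), on $[r_-/2,\infty)$ the function $\tau$ is decreasing and $|\tau'|\le\frac{4d}{3r^2}$. With $L_1=7L^2$, it follows that $-L_1\le(\log W)''\le-1$ almost everywhere.

If $W'\le0$ throughout, then $I_x\le0$. Otherwise, let $r_0$ be the mode of $W$. If $x\le r_0$, monotonicity gives $I_x\le r_1^2j_+(x)W(x)$, which implies (9).

Suppose now that $r_0<x\le2Q$. We show below that some $y\in(0,r_0]$ satisfies
$$j_+(r_0)\le(1-\gamma)j_-(r_0)+\gamma j_-(r_0+y),\qquad\text{where }\gamma=\frac{W(r_0+y)}{W(r_0)}. \tag{10}$$
Let $\underline j$ equal $j_-(r_0)$ on $[r_0,r_0+y)$ and $j_-(r_0+y)$ afterwards. Then $\underline j\le j_-$, and (10) says that $j_+(r_0)W(r_0)\le\int_{r_0}^\infty\underline j\,|W'|$. Since $\omega$ and $j_+$ are nondecreasing,
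$$I_x\le\omega(r_0)\Big[j_+(r_0)W(r_0)-\int_{r_0}^x\underline j\,|W'|\Big]\le\omega(r_0)\int_x^\infty\underline j\,|W'|\le r_1^2j_+(4Q)W(x).$$

**Proving (10).** Put $\vartheta=\Lambda'(2r_0)$ and $y=\max\{1,\vartheta\}/L_1$. The bounds $r_0\ge\sqrt d/(2L)$ and $\vartheta\le d/(40r_0)$ imply $y\le r_0$. Since $\Lambda'$ decreases, $\Lambda(r_0+y)-\Lambda(r_0)\ge\vartheta y$. Since $\beta$ decreases and $x\mapsto(x-1)_+$ is convex, (10) follows from
$$e^{2\beta(r_0)}\le1+\gamma(e^{\vartheta y}-1). \tag{11}$$

We have $\gamma\ge e^{-L_1y^2/2}$. If $\vartheta\le1$, the right side of (11) is at least $1+e^{-1/(2L_1)}\vartheta/L_1\ge e^{\vartheta/(2L_1)}$. If $\vartheta>1$, it is at least $e^{\vartheta^2/(2L_1)}$. It thus suffices to show that $\beta(r_0)\le\max\{\vartheta,\vartheta^2\}/(4L_1)$.

Let $u=\sqrt{\alpha d}$ and $z=2Q/r_0\ge1$. We have $d/Q=A\min\{u,u^2\}$ and $\nu(2r_0)\ge z^{-1/3}$. Therefore
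$$240\,\vartheta\ge\vartheta_0:=A\min\{u,u^2\}z^{2/3},\qquad\beta(r_0)\le C_L\big(u^2+Au\min\{u,u^2\}z\big).$$
The last parenthesis is at most $2\vartheta_0^2/A$ if $u\ge1$, and at most $\vartheta_0/A+\vartheta_0^{3/2}/\sqrt A$ if $u<1$. Hence $\beta(r_0)\le C_LA^{-1/2}\max\{\vartheta,\vartheta^2\}$. Taking $A$ large proves (11), and with it $\mathbb E\ell\le(C\rho)^d$.

**Decay away from $\Theta$.** If $\delta\le8R$, then $e^{6\rho^2\delta^2}\le C^d$ and the lemma follows. If $\delta>8R$, then by (5), $\lambda>0$ forces $\|Z\|\ge\delta-4R\ge\delta/2$. This event has probability at most $2^{d/2}e^{-\delta^2/16}$. By Cauchy–Schwarz and $\rho^2\le1/384$,
$$\mathbb E\ell\le C^de^{-\delta^2/32}\le C^de^{-d/\rho^2}e^{-6\rho^2\delta^2}\le(C\rho)^de^{-6\rho^2\delta^2}.\qquad\blacksquare$$

### C.3 Proof of Lemma 2

Write $h=\mathsf H(\Theta_R)$. The function $\psi_0$ is positive and superharmonic, so its spherical means about any point are nonincreasing in the radius. In particular, $\psi$ is finite and smooth, and
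$$-\Delta\psi=h\,\varphi*(\mathbf 1_{\Theta_R}\psi_0)\ge0.$$
The function $\log\psi(x)+\rho^2\|x\|^2$ is a log-Laplace transform, hence convex. Therefore
$$\|\nabla\log\psi\|^2=\frac{\Delta\psi}\psi-\Delta\log\psi\le2\rho^2d, \tag{12}$$
which proves the first claim.

The Hessian of $\log\psi$ is bounded below and has nonpositive trace, so it is bounded. Gaussian integration by parts then gives
$$\mathbb E\big[2\langle Z,v_{\rm loc}\rangle+11\|v_{\rm loc}\|^2\big]=\frac4{11}\,\mathbb E\,\frac{\Delta\psi(X_1)}{\psi(X_1)}. \tag{13}$$

Fix $a\in\Theta$ with $\|\mu_1-a\|=\delta$. For any $x$, we have three bounds.

- For $y\in\mathbb B(a,R)$, direct expansion gives $\varphi(x-y)\ge e^{-2\rho^2\|x-a\|^2-d}\varphi(a-y)$.
- By Markov's inequality, $\varphi$ puts mass at least $1/2$ on $\mathbb B(0,R)$. Monotonicity of spherical means then gives $\int_{\mathbb B(a,R)}\varphi(a-y)\psi_0(y)\,dy\ge\psi(a)/2$.
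- By (12), $\psi(a)\ge e^{-\rho^2\|x-a\|^2-d/2}\psi(x)$.

Since $\mathbb B(a,R)\subseteq\Theta_R$, these imply
$$-\frac{\Delta\psi(x)}{\psi(x)}\ge\frac h2\,e^{-3\rho^2\|x-a\|^2-3d/2}.$$
Insert this in (13) and apply Jensen's inequality with $\mathbb E\|X_1-a\|^2=\delta^2+d$. The resulting bound, $-\frac2{11}he^{-3\rho^2\delta^2-9d/2}$, implies the stated one. $\blacksquare$

### C.4 Proof of Theorem 1

**Safety.** We have $\|v_{\rm col}+v_{\rm loc}\|^2\le1.1\|v_{\rm col}\|^2+11\|v_{\rm loc}\|^2$. So $\mathbb E\|\widehat\mu-\mu_1\|^2-d$ is at most the sum of the bounds in Lemmas 1 and 2. This sum is nonpositive for $C_0=e^9C$, where $C$ is the constant of Lemma 1.

**Accuracy of the aggregate.** Let $\mu_1\in\Theta$ and $b=\|\mu_1-\overline\mu\|$. If $D>S/2$, then $\alpha D^2>d/4$ and (2) follows from safety. Assume therefore that $D\le S/2$. With $Z_j=X_j-\mu_j$, and with sums taken over correct peers, define
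$$\Xi=b+\frac32\Big(5\alpha S+\frac1N\Big\|\sum_j(X_j-\overline\mu)\Big\|+\frac1{NS}\sum_j\|Z_j\|^2\Big).$$
Since $\sum_j(\mu_j-\overline\mu)=\overline\mu-\mu_1$ and $1/N\le\alpha$, we have $\mathbb E\Xi^2\le C(\alpha d+b^2)$.

Let $E$ be the event that $\frac1N\sum_j\|Z_j\|^2\le S^2/80$ and $\Xi\le\sqrt d$. It is independent of $Z$, and $\mathbb P(E^c)\le80\alpha+\mathbb E\Xi^2/d$. As $\|\widehat\mu-\mu_1\|\le\|Z\|+3\sqrt d$ always holds, $E^c$ contributes at most $C(\alpha d+b^2)$ to the error.

On $E$, at most $N/20$ correct peers have $\|Z_j\|>S/2$. Hence at least $9/10$ of the messages lie in $\mathbb B(\overline\mu,S)$. In $\nabla\Phi(\overline\mu)$, each adversarial term has norm at most $5S$. Clipping changes each correct term by at most $(\|Z_j\|-S)_+\le\|Z_j\|^2/S$. Thus (6) yields $\|F-\mu_1\|\le\Xi\le Q$, and so $p=0$.

**Accuracy of the interpolation.** When $p=0$, the level computed at radius $r$ satisfies
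$$(1-\lambda)r\le\Gamma(r):=(r-r_1^2/r)_++(2r-r_+)_++\big(2\sqrt{d/L}-r\big)_++L^{-(d-2)/40}r.$$
Indeed, the second term covers $r\ge r_+$ and the third covers $r\le\sqrt{d/L}$. In between, $w=\chi=1$ and $e^{-\Lambda(r)}\le L^{-(d-2)/40}$. The function $\Gamma$ is $6$-Lipschitz, so on $E$
$$\|\widehat\mu-\mu_1\|\le7\Xi+\Gamma(\|Z\|)+\sqrt{\alpha d}.$$
For $d\ge44$, the first three terms of $\Gamma(\|Z\|)$ vanish when $d/4\le\|Z\|^2\le1.05d$. Chi-square tail bounds therefore give $\mathbb E\Gamma(\|Z\|)^2\le Cde^{-cd}$, with smaller $d$ absorbed in $C$. This proves (2).

Finally, $\mathbb E(\|Z\|-(d-2)/\|Z\|)^2=2$ and $(2r-r_+)_+\le r^2/r_+$. By Minkowski's inequality,
$$\big(\mathbb E\Gamma(\|Z\|)^2\big)^{1/2}\le\sqrt d\,\Big(\sqrt{2/3}+\frac{\sqrt3}L+\frac2{\sqrt L}+L^{-1/40}\Big).$$
Fix $L$ so that the parenthesis is at most $0.85$. If $D=0$, then $b=0$, and the error is at most $(0.85+C\sqrt\alpha)^2d+C\alpha d\le3d/4$. $\blacksquare$

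### C.5 Proof of Lemma 3

Safety means that $\mathbb E\|v\|^2\le-2\mathbb E\langle Z,v\rangle$. In particular, $\mathbb E\|v\|^2\le4d$ in every instance.

Fix $a\in\Theta$. Let $\bar v(x)$ be the average of $v$ over correct peers of mean $a$, evaluated at $X_1=a+x$. Then $G(a,t)=-2\mathbb E\langle Z,\bar v(t+Z)\rangle$ and $\mathbb E\|\bar v(Z)\|^2\le4d$. Define
$$\Psi(\zeta)=-2\,\mathbb E\big[\langle Z,\bar v(Z)\rangle\,e^{\zeta\|Z\|^2/8}\big].$$
By Cauchy–Schwarz, $\Psi$ is holomorphic for $\operatorname{Re}\zeta<2$ and bounded by $C^d$ on the unit disc. Also $\Psi(0)=G(a,0)\ge gd$.

For $\zeta\in[1/6,1]$, let $T_\zeta\sim\mathcal N(0,\frac\zeta{4-\zeta}I_d)$ be independent of $Z$. Since $\mathbb E[Z\mid T_\zeta+Z]=(1-\zeta/4)(T_\zeta+Z)$,
$$\mathbb E\,G(a,T_\zeta)=(1-\zeta/4)^{1+d/2}\,\Psi(\zeta).$$
The normalizing constant of $\pi$ is $d!\operatorname{vol}(\mathbb B(0,1))\,\theta^{-d}\le(C/\rho)^d$. Moreover, $\theta^2\le d$ and $\frac\zeta{4-\zeta}\in[\frac1{23},\frac13]$. So the density of $T_\zeta$ is at most $(C/\rho)^d\pi$. As $G\ge0$,
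$$0\le\Psi(\zeta)\le(C/\rho)^d\int G(a,t)\pi(t)\,dt\qquad\text{for }\zeta\in[1/6,1].$$
Fact B2 concludes the proof. $\blacksquare$

### C.6 Proof of Lemma 4

**A chain of instances.** Let $\mu_1=M+T$. Give each peer $j$ a *genuine* message $\Pi(M)+Z_j$ and a *blank* message $Z_j^\circ$, where all noises are independent standard Gaussians. Split the peers into $K\le2/\alpha$ blocks of size at most $f$.

Let $v_k$ be the value of $v$ when the first $k$ blocks send genuine messages and the others send blanks. Given $(M,T)$, this is an instance without attack, since a blank is the message of a correct client of mean $0$.

**The conditional law of the noise.** Let $\mathcal F$ be generated by $M$, $X_1$ and all $Z_j,Z_j^\circ$. Every $v_k$ is $\mathcal F$-measurable. Given $\mathcal F$, the density of $Z$ is proportional to $e^{-\|z\|^2/2}\pi(X_1-M-z)$. For an $\mathcal F$-measurable unit vector $e$, the conditional density of $Y=\langle Z,e\rangle$ is thus a standard normal density times a function whose logarithm is $\theta$-Lipschitz.

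By monotonicity of likelihood ratios, tilting $\mathcal N(x,\varsigma^2)$ by such a function gives a law stochastically between $\mathcal N(x-\theta\varsigma^2,\varsigma^2)$ and $\mathcal N(x+\theta\varsigma^2,\varsigma^2)$. In particular,
$$\|\mathbb E[Z\mid\mathcal F]\|\le\theta. \tag{14}$$
Let $Z'$ be a fresh standard Gaussian vector and let $Y'=\langle Z',e\rangle$. Given also $Y-Y'$, the law of $Y$ is such a tilt of $\mathcal N(\frac{Y-Y'}2,\frac12)$. Its mean is therefore at least $(Y-Y'-\theta)/2$. Applying Jensen's inequality in $Y'$ and then stochastic domination, with $\xi\sim\mathcal N(0,1)$,
$$\mathbb E\big[Y\mathbf 1\{Y-Y'>\theta\}\mid\mathcal F\big]\ge\tfrac12\mathbb E\big[(Y-Y'-\theta)_+\mid\mathcal F\big]\ge\tfrac12\mathbb E(\xi-2\theta)_+\ge\tfrac1{11}e^{-4\theta^2}. \tag{15}$$

**The attack.** In the $k$-th instance, let block $k+1$ be adversarial. It draws $X'=\mu_1+Z'$ and sends its genuine messages if
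$$\langle X_1-X',\,v_{k+1}-v_k\rangle>\theta\|v_{k+1}-v_k\|.$$
Otherwise, it sends its blanks. Safety gives $\mathbb E\langle Z,v\rangle\le0$ under this attack, for every $(M,T)$. Averaging, and applying (15) in the direction of $v_{k+1}-v_k$, we get
$$\tfrac1{11}e^{-4\theta^2}\,\mathbb E\|v_{k+1}-v_k\|\le-\mathbb E\langle Z,v_k\rangle.$$
Put $\eta_k=-\mathbb E\langle Z,v_0\rangle+\theta\,\mathbb E\|v_k-v_0\|$. By (14), $-\mathbb E\langle Z,v_k\rangle\le\eta_k$. Since $\theta$ and $\theta^2$ are both at most $\alpha d$,
$$\eta_{k+1}\le(1+11\theta e^{4\theta^2})\,\eta_k\le e^{15\alpha d}\eta_k.$$
The expectation in the lemma equals $-2\mathbb E\langle Z,v_K\rangle$, so it is at most $2e^{30d}\eta_0$.

**The start of the chain.** The vector $v_0$ depends only on $X_1$ and the independent blanks. Integration by parts gives $\mathbb E[Z\mid X_1]=-\mathbb E[2\nabla\phi(M)/\phi(M)\mid X_1]$. By Cauchy–Schwarz and Jensen's inequality,
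$$\eta_0^2\le4\,\mathbb E\|v_0\|^2\int\|\nabla\phi\|^2.$$
Safety gives $\mathbb E\|v_0\|^2\le2\eta_0$. Hence $\eta_0\le8\int\|\nabla\phi\|^2$. $\blacksquare$

### C.7 Proof of Theorem 2

Let $\Pi$ be a measurable nearest-point map onto $\Theta$. For $x\in\Theta_R$, the density of $x+T-\Pi(x)$ is at least $e^{-\theta R}\pi=e^{-d}\pi$. Since $G\ge0$, Lemmas 3 and 4 give
$$e^{-d}g^2(c\rho)^d\int_{\Theta_R}\phi^2\le16e^{30d}\int\|\nabla\phi\|^2$$
for every normalized test function $\phi$. This is the claimed Hardy inequality. $\blacksquare$

### C.8 Proof of Corollary 1

**Part 1.** Let $B$ be the bound on the coordinates. Then $\Theta_R$ is covered by the $\binom d3$ sets $\{\|x_I\|\le2B+R\}$. Summing Fact B3 over $I$ gives $\mathsf H(\Theta_R)\ge d^{-3}(2B+R)^{-2}$. For $B=(c/\rho)^{d/2}$ with $c$ small, $d^3B^2(C_0\rho)^d\le1/16$. For $\alpha$ below a universal constant, $d^3R^2(C_0\rho)^d=d^4C_0^d\rho^{d-2}\le1/4$. Hence Theorem 1 applies.

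**Part 2.** The set in Part 1 contains $\mathbb B(0,B)$, which gives the lower bound.

Conversely, a ball of radius $B$ contains a cube of side $2B/\sqrt d$. Approximating the first Dirichlet eigenfunction of this cube gives a normalized test function supported in the ball with $\int\|\nabla\phi\|^2\le3d^2/B^2$. Theorem 2 then gives the upper bound.

For an estimator that ignores the peers, the Bayes error under the prior $\phi^2$ is at least $d-\mathbb E\|\mathbb E[Z\mid X_1]\|^2\ge d-12d^2/B^2$. Gain $1/4$ thus forces $B^2\le48d$.

**Part 3.** The positive statement follows from Part 1, because the Hardy constant is invariant under rotations and does not decrease when the set shrinks.

For the negative statement, it suffices to treat codimension two. Take $\phi(x)=\phi_1(x_\parallel/k)\,\phi_2(x_\perp)$, where $\phi_2=1$ on the planar disc of radius $R$. Letting $k\to\infty$ shows that $\mathsf H(\Theta_R)\le R^{-2}\int\|\nabla\phi_2\|^2$. A logarithmic cutoff in the plane makes this integral arbitrarily small. So $\mathsf H(\Theta_R)=0$, and Theorem 2 excludes every positive gain. $\blacksquare$
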